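# An approximate convex-hull theorem for acyclic all-different systems with spare values

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convex hull of a system of all-different constraints with the inclusion property is known to be the intersection of the convex hulls of its constraints. We prove an approximate version of this statement for all acyclic systems, with the intersection taken in the space of assignment variables. Let the $n$ variables range over $\{1,\dots,d\}$, and let $d$ exceed the size of the largest constraint by $s$. If $s\ge C\ln n$ or $s\ge C\sqrt{d\ln d}$, where $C$ depends only on $\varepsilon$, then the assignment relaxation lies in the convex hull dilated by $1+\varepsilon$ about its center. Spare values are needed: for every fixed $s$, achieving the factor $1+1/(8s+8)$ can require $2^{n^{\Omega(1)}}$ inequalities in any extended formulation.

Keywords: all-different constraint, convex hull, extended formulation, randomized rounding, chordal graph
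2020 MSC: 90C10, 90C27

## 1. Introduction

Models for timetabling, scheduling and resource allocation often contain many overlapping *all-different constraints*, each of which forces a set of discrete variables to take distinct values. When such a model is solved by integer programming, one would like to know how much is lost by convexifying the constraints one at a time.

Write $[n]=\{1,\dots,n\}$. Given sets $N_1,\dots,N_m$ with union $[n]$, we consider the system

$$\{x_j: j\in N_i\}_{\neq},\quad i\in[m], \tag{1}$$
$$x_1,\dots,x_n\in[d], \tag{2}$$

and we denote by $P$ the convex hull of its solutions. Let $\omega=\max_i|N_i|$. We call $s=d-\omega$ the *slack* of the system, and assume throughout that $s\ge0$, $n\ge3$ and $d\ge2$. We write $x(S)=\sum_{j\in S}x_j$.

By a theorem of Williams and Yan [16], the intersection of the convex hulls of the individual constraints is given by

$$\binom{|S|+1}{2}\le x(S)\le |S|(d+1)-\binom{|S|+1}{2},\quad S\subseteq N_i,\ i\in[m]. \tag{3}$$

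Magos, Mourtos and Appa [12] proved that (3) describes $P$ under the *inclusion property*. This means that $N_i=T_i\cup U_i$, where $T_1\supseteq\dots\supseteq T_m$ and the sets $T_1,U_1,\dots,U_m$ are pairwise disjoint. Di Summa [6] gave a short proof, established total dual integrality, and pointed to the question of which conditions make the individual constraints sufficient. For other systems, further families of facets are known [4, 12].

The constraints can also be convexified in a larger space. Let $z_{jt}$ stand for the assignment of value $t$ to $x_j$. Intersecting the convex hulls of the individual constraints in these variables gives

$$z\ge0,\qquad \sum_{t\in[d]}z_{jt}=1,\quad j\in[n], \tag{4}$$
$$\sum_{j\in N_i}z_{jt}\le1,\quad i\in[m],\ t\in[d]. \tag{5}$$

The *assignment relaxation* $Q$ is the image of (4)–(5) under $x_j=\sum_t t\,z_{jt}$. It contains $P$ and satisfies (3), so $Q=P$ under the inclusion property.

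We study $Q$ for systems whose constraints overlap in an arbitrary tree-like pattern. A system is *acyclic* [3] if its constraints can be ordered so that, for every $i\ge2$, the set $N_i\cap(N_1\cup\dots\cup N_{i-1})$ is contained in some $N_h$ with $h<i$. Systems with the inclusion property are acyclic, and so are the systems formed by the maximal cliques of a chordal graph. No tractable exact description of $P$ is to be expected here, because minimizing $\sum_jx_j$ is NP-hard already for interval graphs, however large the slack is (see [13]).

We therefore look for an approximate description. The polytope $P$ is symmetric about the point $o$ with all coordinates equal to $(d+1)/2$. We say that a polyhedron $R$ *approximates $P$ within a factor $\kappa$* if

$$P-o\ \subseteq\ R-o\ \subseteq\ \kappa\,(P-o). \tag{6}$$

Then, for every cost vector $c$, with entries of either sign, the maximum of $c(x-o)$ over $R$ is at most $\kappa$ times its maximum over $P$.

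Our main result (Theorem 4) is that, for every acyclic system and $0<\varepsilon\le1$, the assignment relaxation approximates $P$ within a factor $1+\varepsilon$ as soon as

$$s\ge10^6\varepsilon^{-5}\ln n\qquad\text{or}\qquad s^2\ge10^6\varepsilon^{-5}\,d\ln d. \tag{7}$$

The first condition does not involve the size of the constraints, and the second does not involve the number of variables or constraints. As a consequence, if $s$ is at least a fixed fraction of $d$, then $P$ can be approximated within any fixed factor greater than 1 by an extended formulation with $O(nd)$ inequalities (Corollary 5).

Neither hypothesis can be dropped. Without acyclicity, binary constraints on all pairs of $d+1$ variables give $P=\varnothing\ne Q$. With bounded slack, no formulation of polynomial size has a factor tending to 1 (Theorem 6). We do not settle the case of a slack that tends to infinity too slowly for (7), and we have not optimized the constants.

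The closest earlier work concerns graph coloring. Jansen [8] showed that a related 0/1 formulation is integral exactly for diamond-free chordal graphs. DeHaan and Friggstad [5] round a linear program along an elimination order of a chordal graph to find a large $k$-colorable subgraph, and apply this to sum coloring. In those problems one may leave vertices uncolored or use additional colors, whereas here every variable must receive a value in $[d]$. Independent randomized rounding [15] can achieve this, but its usual analysis needs a slack of order $\sqrt{d\ln m}$. The two conditions in (7) come from two different improvements: a correlated rounding whose error on a constraint is controlled by the number of values that the constraint leaves *unused*, and a repair step that confines the effect of a failure.

The algorithm is described in Section 2 and analyzed in Section 3, where we also show that (3) cannot replace the assignment relaxation. Section 4 contains the lower bound. In Section 5 we extend the main theorem to cardinality constraints with arbitrary assignment costs.

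## 2. Rounding algorithm

Assume that the system is acyclic, with its constraints ordered as in the definition, and number the variables in order of first appearance. We call $l$ a *predecessor* of $j$ if $l<j$ and some $N_i$ contains both. Let $\Gamma(j)$ be the set of predecessors of $j$, and let $\Gamma[j]=\Gamma(j)\cup\{j\}$.

If $j$ first appears in $N_i$, then $\Gamma[j]\subseteq N_i$. Indeed, let $l\in\Gamma(j)$ and let $N_h$ be the first set containing both $l$ and $j$. If $h>i$, then both variables appear before $N_h$, so by acyclicity an earlier set contains both, a contradiction. In particular $|\Gamma[j]|\le\omega$. An assignment satisfies (1) if and only if each variable differs from its predecessors. Hence a solution can be built greedily from any set of at least $\omega$ values.

In Sections 2 and 3 we assume $s\ge1$ and define

$$k_j=d-|\Gamma(j)|\ge2,\qquad \lambda=\min\Big\{\ln n,\ \frac ds\ln d\Big\}.$$

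Thus (7) reads $s\ge10^6\varepsilon^{-5}\lambda$. Note that $\lambda\ge1$, because $n\ge3$, $s\le d-1$ and $\ln d\ge1-1/d$.

Fix an integer $B$ such that

$$B\ge4,\qquad s\ge52B^5\lambda. \tag{8}$$

We split the domain into the *blocks*

$$I_b=\{t\in[d]:\lfloor(b-1)d/B\rfloor<t\le\lfloor bd/B\rfloor\},\quad b\in[B].$$

The input of the algorithm consists of probability vectors $y_1,\dots,y_n\in\mathbb R^B$ satisfying

$$y_{jb}\ge\frac1{B^2},\quad j\in[n],\ b\in[B], \tag{9}$$
$$\sum_{j\in K}y_{jb}\le\frac dB-\frac{d-|K|}{B^2},\quad K\subseteq N_i,\ i\in[m],\ b\in[B]. \tag{10}$$

The goal is a random solution $X$ in which $X_j\in I_b$ with probability very close to $y_{jb}$.

The procedure is given in Algorithm 1, where $e_1,\dots,e_B$ are the unit vectors of $\mathbb R^B$. In lines 1–4, each variable $j$ draws a block after correcting $y_j$ by a $1/k_j$ fraction of the total error made on its predecessors. By induction, the entries of each $p_j$ and each $Y_j$ sum to 1. If $p_j$ has a negative entry, no block is drawn and we keep $p_j$ itself. Thus the conditional expectation of $Y_j$ is $p_j$ in all cases.

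We say that a set $K$ contained in some $N_i$ is *overloaded* if

$$\sum_{j\in K}(Y_{jb}-y_{jb})>\frac{d-|K|}{2B^2}\quad\text{for some }b\in[B].$$

A variable $j$ is *good* if neither $\Gamma[j]$ nor any of the sets $\Gamma(l)$, $l\in\Gamma[j]$, is overloaded. Lines 5–8 give values to the good variables. Line 9 assigns the remaining variables, at the price of changing some of the values already given.

**Algorithm 1:** Rounding for an acyclic all-different system.

1. **for** $j=1,\dots,n$ **do**
2. &emsp; $p_j:=y_j-\frac1{k_j}\sum_{l\in\Gamma(j)}(Y_l-y_l)$;
3. &emsp; **if** $p_j\ge0$ **then** draw $b\in[B]$ with probability $p_{jb}$ and set $Y_j:=e_b$;
4. &emsp; **else** $Y_j:=p_j$;
5. reserve $2r$ values in each block, where $r:=\lceil s/(8B^2)\rceil$;
6. **for each** good $j$, in increasing order, **do**
7. &emsp; let $b$ be the index such that $Y_j=e_b$;
8. &emsp; let $\varphi_j$ be an unreserved value in $I_b$ not given to a predecessor of $j$;
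9. **return** the solution $X$ obtained from $\varphi$ by Lemma 2, with $g:=Br$.

We check that lines 5–8 can be executed. By (8), $2r+1\le s/(4B^2)+3\le s/(2B^2)$. Since $|I_b|>d/B-1$, every block has at least $d/B-s/(2B^2)>0$ unreserved values. Let $j$ be good. For each $l\in\Gamma[j]$ the set $\Gamma(l)$ is not overloaded, so (9) gives $p_l\ge0$ and $Y_l$ is a unit vector. Since $\Gamma[j]$ is not overloaded, (10) shows that the number of indices $l\in\Gamma[j]$ with $Y_l=e_b$ is at most

$$\frac dB-\frac{d-|\Gamma[j]|}{2B^2}\le\frac dB-\frac{s}{2B^2}.$$

This count includes $j$, so a value is available at line 8.

## 3. Analysis and approximation of the convex hull

We first bound the rounding errors. The recursion in line 2 is the one that builds, one vertex at a time, a vector coloring by a regular simplex in the sense of [9], and this allows us to compute the norms of its coefficients exactly. A different linear feedback rule is used for discrepancy minimization in [2].

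We need the following form of the Azuma–Hoeffding inequality (see [14]). Suppose that the $h$th increment of a martingale starting at 0 lies, conditionally on the past, in an interval of length $\ell_h$. Then its final value exceeds $\tau>0$ with probability at most $\exp(-2\tau^2/\sum_h\ell_h^2)$.

**Lemma 1.** *For all $j$ and $b$, we have $\mathbb E\,Y_{jb}=y_{jb}$ and $\mathbb E(Y_{jb}-y_{jb})^2\le1$. Each set $K$ contained in some $N_i$ is overloaded with probability at most $B\exp(-s/(4B^4))$.*

*Proof.* Let $\xi_j=Y_j-p_j$. Conditionally on $Y_1,\dots,Y_{j-1}$, each entry of $\xi_j$ has mean zero and lies in an interval of length 1. Let $\chi_1,\dots,\chi_n$ be the unit vectors of $\mathbb R^n$, and define deterministic vectors $a_j\in\mathbb R^n$ by

$$a_j=\chi_j-\frac1{k_j}\sum_{l\in\Gamma(j)}a_l.$$

Then $a_j$ is supported on $[j]$, and line 2 gives by induction

$$Y_j-y_j=\sum_h a_{jh}\,\xi_h. \tag{11}$$

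Consider the inner product $\langle u,v\rangle=\sum_h(1-1/k_h)u_hv_h$ on $\mathbb R^n$.

**Claim.** For every $j$, we have $\langle a_j,a_j\rangle=1-1/d$, and $\langle a_j,a_l\rangle=-1/d$ for all $l\in\Gamma(j)$.

*Proof of claim.* We use induction on $j$. Let $w=\sum_{l\in\Gamma(j)}a_l$, which is orthogonal to $\chi_j$. Of any two elements of $\Gamma(j)$, one is a predecessor of the other. Therefore $\langle w,a_l\rangle=1-|\Gamma(j)|/d=k_j/d$ for $l\in\Gamma(j)$, and $\langle w,w\rangle=(d-k_j)k_j/d$. It follows that $\langle a_j,a_l\rangle=-1/d$ and

$$\langle a_j,a_j\rangle=1-\frac1{k_j}+\frac{d-k_j}{k_jd}=1-\frac1d.\qquad\diamond$$

Now let $K\subseteq N_i$ and $a=\sum_{j\in K}a_j$. By the claim, $\langle a,a\rangle=|K|(d-|K|)/d$. Since $k_h\ge2$ for all $h$, the Euclidean norm of $a$ satisfies

$$\|a\|_2^2\le2\min\{|K|,\ d-|K|\}. \tag{12}$$

The first two assertions follow from (11) and (12) with $K=\{j\}$, as martingale increments are uncorrelated. For the last one, apply the Azuma–Hoeffding inequality with $\tau=(d-|K|)/(2B^2)$. For each $b$ it gives the bound $\exp(-(d-|K|)/(4B^4))$, and $d-|K|\ge s$. □

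Under the first condition in (7), Lemma 1 shows that all variables are likely to be good. Under the second, $n$ is unrestricted and we must allow for variables that are not good. The next lemma deals with them. It is in the spirit of results on extending precolorings across a distance, such as [1] and, for interval graphs, [7]. Here distances are measured only towards predecessors, so that the number of variables within a given distance is bounded independently of $n$.

A *partial solution* $\varphi$ assigns values to some of the variables without violating (1). A *step* leads from a variable to one of its predecessors. Let $\operatorname{dist}(j)\in\{0,1,\dots,\infty\}$ be the least number of steps from $j$ to an unassigned variable.

**Lemma 2.** *Let $g$ be a positive integer with $2g\le s$, and let $\varphi$ be a partial solution that leaves some $2g$ values unused. Then there is a solution $X$ such that $X_j=\varphi_j$ whenever $\operatorname{dist}(j)\ge d/g$.*

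*Proof.* After renaming the values, we may assume that $\varphi$ takes values in $[d-2g]$. Let $h(j)=g\cdot\operatorname{dist}(j)$, so that

$$h(j)\le h(l)+g\quad\text{for }l\in\Gamma(j). \tag{13}$$

Call $j$ *kept* if it is assigned and $\varphi_j\le h(j)$. Every $j$ with $\operatorname{dist}(j)\ge d/g$ is kept. We process the variables in increasing order. If $j$ is kept, we set $X_j=\varphi_j$. Otherwise, we choose $X_j$ among the $d-h(j)-g$ values greater than $h(j)+g$, avoiding the values $X_l$ for $l\in\Gamma(j)$.

We show that this choice is possible. If $\operatorname{dist}(j)\le1$, there are at least $d-2g\ge\omega>|\Gamma(j)|$ candidates. If $\operatorname{dist}(j)\ge2$, then $\varphi$ is defined and injective on $\Gamma[j]$. Consider a predecessor $l$ with $X_l>h(j)+g$. If $l$ is kept, then $\varphi_l=X_l$. If not, then $\varphi_l>h(l)\ge h(j)-g$ by (13). In both cases $\varphi_l$ is one of the $d-h(j)-g$ integers in the interval $(h(j)-g,\,d-2g]$. So is $\varphi_j$, because $j$ is not kept. Thus there are fewer such predecessors than candidates.

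It remains to check that $X_j\ne X_l$ for $l\in\Gamma(j)$. This holds by construction if $j$ is not kept, and by assumption if both variables are kept. If $j$ is kept and $l$ is not, then $X_j\le h(j)\le h(l)+g<X_l$. □

**Proposition 3.** *For an acyclic system, if* (8)–(10) *hold, then Algorithm 1 returns a solution $X$ of* (1)–(2) *such that*

$$\big|\Pr(X_j\in I_b)-y_{jb}\big|\le\frac{s}{4B^2d},\quad j\in[n],\ b\in[B].$$

*Proof.* We have $s/(8B)\le g\le s/2$, and $\varphi$ avoids the $2g$ reserved values. Hence Lemma 2 applies, with $d/g\le8Bd/s$.

Fix $j$, and let $J$ be the set of variables reachable from $j$ in at most $9Bd/s$ steps. Then

$$|J|\le\min\{n,\ \omega^{9Bd/s}\}\le e^{9B\lambda}.$$

Let $\mathcal E$ be the event that $\Gamma(l)$ or $\Gamma[l]$ is overloaded for some $l\in J$. By Lemma 1 and (8),

$$\Pr(\mathcal E)\le2B\,e^{9B\lambda-13B\lambda}\le\frac{e^{-2\lambda}}{64B^4}\le\Big(\frac{s}{8B^2d}\Big)^2.$$

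The second inequality holds because $\lambda\ge1$ and $128B^5\le e^{4B-2}$ for $B\ge4$. The third holds because $d/s=1+\omega/s\le\min\{n,d\}\le e^\lambda$.

Let $Z_{jb}$ be the indicator of the event $X_j\in I_b$. Outside $\mathcal E$, every variable reachable from $j$ in fewer than $d/g$ steps is good. In that case $X_j=\varphi_j$, and hence $Z_{jb}=Y_{jb}$. Moreover, Lemma 1 and $|Z_{jb}-y_{jb}|\le1$ give $\mathbb E(Z_{jb}-Y_{jb})^2\le4$. By the Cauchy–Schwarz inequality,

$$\big|\Pr(X_j\in I_b)-y_{jb}\big|=\big|\mathbb E(Z_{jb}-Y_{jb})\big|\le2\sqrt{\Pr(\mathcal E)}\le\frac{s}{4B^2d}.\qquad\square$$

To obtain (6), it is not enough to replace each value by its block. That would move a variable by up to $d/B$, which can be much larger than $s$, the side of the cube that we shall find inside $P$. We instead spread each value over the blocks so that its mean changes by an affine map.

**Theorem 4.** *Let $0<\varepsilon\le1$. If system* (1)–(2) *is acyclic and its slack satisfies* (7)*, then the assignment relaxation approximates $P$ within a factor $1+\varepsilon$.*

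*Proof.* We first show that

$$[-s/2,\ s/2]^n\subseteq P-o. \tag{14}$$

Take a solution with values in $[\omega]$, and add the same uniformly random residue modulo $\omega$ to all its entries. For each $j$, decide in advance whether to represent the resulting residue in $\{1,\dots,\omega\}$ or in $\{s+1,\dots,d\}$. Every outcome is a solution, and the mean of its $j$th entry is $o_j-s/2$ or $o_j+s/2$, according to the decision. This proves (14).

Let $B=\lceil5/\varepsilon\rceil\le6/\varepsilon$. Since $52\cdot6^5<10^6$, condition (8) holds. For $t\in[d]$ and $b\in[B]$, define

$$M_{tb}=d\int_{(t-1)/d}^{t/d}\binom{B-1}{b-1}u^{b-1}(1-u)^{B-b}\,\mathrm du,\qquad \mu_b=\Big(b-\frac12\Big)\frac dB+\frac12.$$

For fixed $u$, the integrands form a binomial distribution under which $b$ has mean $1+(B-1)u$. Each integrand has integral $1/B$ over $[0,1]$. Therefore

$$\sum_bM_{tb}=1,\qquad\sum_tM_{tb}=\frac dB,\qquad\sum_b\mu_bM_{tb}=\Big(1-\frac1B\Big)t+\frac{d+1}{2B}. \tag{15}$$

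Let $x\in Q$, let $z$ be a corresponding solution of (4)–(5), and set

$$y_{jb}=\Big(1-\frac1B\Big)\sum_tz_{jt}M_{tb}+\frac1{B^2}.$$

By (4), (5) and (15), the $y_j$ are probability vectors satisfying (9)–(10). Since the average of the $\mu_b$ is $(d+1)/2$, we also get

$$\sum_b\mu_by_{jb}=o_j+\Big(1-\frac1B\Big)^2(x_j-o_j). \tag{16}$$

Run Algorithm 1, and then rename the values within each block by a uniformly random permutation. The result is again a solution, so its expectation $\bar x$ lies in $P$. The average of the elements of $I_b$ differs from $\mu_b$ by less than 1, and $0\le\mu_b\le d$. Thus Proposition 3 gives

$$\Big|\bar x_j-\sum_b\mu_by_{jb}\Big|\le1+Bd\cdot\frac{s}{4B^2d}\le\frac{s}{2B}. \tag{17}$$

By (14), (16), (17) and the convexity of $P$,

$$\Big(1-\frac1B\Big)^2(x-o)\in(P-o)+\frac1B(P-o)=\Big(1+\frac1B\Big)(P-o).$$

Finally, $(1+1/B)/(1-1/B)^2\le1+5/B\le1+\varepsilon$, as $B\ge4$. □

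The proof is constructive. If $x$ maximizes $c(x-o)$ over $Q$, it yields, in expected time polynomial in $d$ and the input size, a random solution whose expected value of $c(x-o)$ is at least $1-\varepsilon$ times the optimum.

**Corollary 5.** *For all $\delta,\varepsilon\in(0,1]$ there is a constant $C$ such that, for every acyclic system with $s\ge\delta d$, some extended formulation with at most $Cnd$ inequalities approximates $P$ within a factor $1+\varepsilon$.*

*Proof.* A constraint that contains no new variable is contained in an earlier one, so we may assume $m\le n$. If $\delta^2d\ge10^6\varepsilon^{-5}\ln d$, we use (4)–(5) and Theorem 4.

Otherwise $d$ is bounded in terms of $\delta$ and $\varepsilon$, and we use the standard exact formulation for bounded treewidth (see, e.g., [10]). For each $j$, introduce a probability distribution $\pi_j$ on the at most $d!$ injective maps $\Gamma[j]\to[d]$, and let $x_j$ be the mean value of $j$ under $\pi_j$. If $\Gamma(j)\ne\varnothing$ and $l=\max\Gamma(j)$, then $\Gamma(j)\subseteq\Gamma[l]$. We require $\pi_j$ and $\pi_l$ to have the same marginal on $\Gamma(j)$. Every solution of (1)–(2) gives a feasible point.

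Conversely, given a feasible point, draw $X_1,\dots,X_n$ in turn, taking $X_j$ from $\pi_j$ conditioned on the values of its predecessors. By induction, the restriction of $X$ to $\Gamma[j]$ has distribution $\pi_j$. Hence $X$ is a random solution with mean $x$. □

### 3.1. A remark

It is natural to ask whether Theorem 4 remains true for inequalities (3), which need no additional variables. It does not, even with three constraints and $s=d/3$.

Take disjoint sets $A_1,\dots,A_4$ of size $k$, let $N_i=A_i\cup A_{i+1}$ for $i\in[3]$, and let $d=3k$. Let $\bar x$ equal $(k+1)/2$ on $A_1\cup A_4$ and $(3k+1)/2$ on $A_2\cup A_3$. This point lies in the convex hull of each constraint, so it satisfies (3).

Given a solution $x$, let $a$ and $b$ be the numbers of values in $[k]$ not used on $A_1$ and on $A_4$, respectively. Then $x(A_1\cup A_4)\ge k(k+1)+a^2+b^2$. At most $a+b$ values in $[k]$ are used on $A_2\cup A_3$, so $x(A_2\cup A_3)\ge4k^2+k-3k(a+b)$. Since $9u^2-3ku\ge-k^2/4$ for every real $u$, the inequality

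$$9\,x(A_1\cup A_4)+x(A_2\cup A_3)\ge9k(k+1)+\tfrac72k^2+k$$

is valid for $P$. Its coefficients sum to $20k$, and $\bar x$ violates it by $k^2/2$. Hence the $\ell_\infty$-distance from $\bar x$ to $P$ is at least $d/120$. On the other hand, $P-o\subseteq[-d/2,d/2]^n$, so a polyhedron $R$ that approximates $P$ within a factor $1+\varepsilon$ satisfies

$$R\subseteq P+[-\varepsilon d/2,\ \varepsilon d/2]^n. \tag{18}$$

Thus the factor of (3) is at least $61/60$ for every $k$.

## 4. Bounded slack

We now show that no compact formulation can achieve the conclusion of Theorem 4 when the slack is bounded. We use the following result of Kothari, Meka and Raghavendra [11]. For every $\kappa<2$ there is $\beta>0$ such that the following holds for all large $\nu$. Suppose that a polyhedron contains the incidence vectors of all cuts of the complete graph on $\nu$ vertices, and that for all edge weights $w\ge0$ the maximum of $w$ over it is at most $\kappa$ times the maximum weight $\operatorname{mc}(w)$ of a cut. Then every extended formulation of this polyhedron has at least $2^{\nu^\beta}$ inequalities.

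**Theorem 6.** *For every fixed integer $s\ge0$, there are $\alpha>0$ and acyclic systems with slack $s$, arbitrarily large $n$ and $d=O(\sqrt n)$, for which every extended formulation that approximates $P$ within a factor $1+1/(8s+8)$ has at least $2^{n^\alpha}$ inequalities.*

*Proof.* Let $N_1$ be the union of disjoint sets $W$, $A$ and $F$, of sizes $\nu$, $s$ and $8(\nu+2s+2s^2)$, respectively. Let $d=|N_1|+s$. For each pair $uv$ of elements of $W$, take a set $U_{uv}$ of $s+1$ new variables and impose an all-different constraint on

$$\big(N_1\setminus(A\cup\{u,v\})\big)\cup U_{uv}.$$

This system is acyclic and has slack $s$. Moreover, $n=\Theta(\nu^2)$ and $d=\Theta(\nu)$. Define an affine map $f$, with one coordinate for each pair, by

$$f_{uv}(x)=\frac{2x(U_{uv})-2x(A)-x_u-x_v}{d}-2s.$$

In a solution $x$, only $s$ values are unused on $N_1$. Hence some variable in $U_{uv}$ repeats the value of a variable in $A\cup\{u,v\}$, and

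$$x(U_{uv})\le sd+x(A)+\max\{x_u,x_v\}.$$

This gives $f_{uv}(x)\le|x_u-x_v|/d$. The pair $uv$ belongs to exactly $|x_u-x_v|$ of the $d$ cuts defined by the sets $\{j\in W:x_j\le t\}$, $t\in[d]$. Therefore

$$\sum_{uv}w_{uv}f_{uv}(x)\le\operatorname{mc}(w)\quad\text{for all }x\in P,\ w\ge0. \tag{19}$$

Conversely, let $S\subseteq W$. Assign the values $1,\dots,d-s$ to $A$, $S$, $F$ and $W\setminus S$, in this order. Assign to $U_{uv}$ the $s$ largest values together with $\max\{x_u,x_v\}$. This is a solution, with

$$f_{uv}(x)=\frac{|x_u-x_v|-2s^2}{d}.$$

We have $d-\nu-2s\le|x_u-x_v|\le d$ if $S$ separates $u$ from $v$, and $|x_u-x_v|\le\nu$ otherwise. By the choice of $|F|$, the point $f(x)$ is within $1/8$ of the incidence vector of the cut in every coordinate.

Now let $R$ approximate $P$ within a factor $1+1/(8s+8)$, and define

$$R'=f(R)+[-1/8,\ 1/8]^{\binom\nu2}.$$

Then $R'$ contains all cut vectors. The absolute values of the coefficients of $f_{uv}$ sum to $4(s+1)/d$. By (18), every point of $f(R)$ is therefore within $1/4$ of a point of $f(P)$ in every coordinate. By (19), the maximum of $w\ge0$ over $R'$ is at most

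$$\operatorname{mc}(w)+\frac38\sum_{uv}w_{uv}\le\frac74\operatorname{mc}(w),$$

because some cut has at least half of the total weight. An extended formulation of $R$ gives one of $R'$ with fewer than $\nu^2$ additional inequalities, and the theorem follows from [11]. □

## 5. An extension

Proposition 3 controls the distribution of each variable over the blocks, not just its mean. We use this to treat *cardinality constraints*: each variable takes one of $q\ge2$ values, and no value may be used more than $L$ times in any set $N_i$. Put $d=qL$ and $s=d-\omega$, and assume $s\ge0$.

Let $P^*\subseteq\mathbb R^{n\times q}$ be the convex hull of the 0/1 assignment matrices of the solutions, and let

$$Q^*=\Big\{z\ge0:\ \sum_{v\in[q]}z_{jv}=1\ \ (j\in[n]),\quad\sum_{j\in N_i}z_{jv}\le L\ \ (i\in[m],\ v\in[q])\Big\}.$$

Let $o^*$ be the matrix with all entries equal to $1/q$. The next result holds in the space of assignment variables, so it allows an arbitrary cost for each pair of a variable and a value.

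**Theorem 7.** *Let $0<\varepsilon\le1$. If the system of cardinality constraints is acyclic and* (7) *holds with $\varepsilon/q$ in place of $\varepsilon$, then $Q^*-o^*\subseteq(1+\varepsilon)(P^*-o^*)$.*

*Proof.* Identify value $v$ with the set $D_v=\{(v-1)L+1,\dots,vL\}$. Every solution of (1)–(2) then gives a solution of the cardinality constraints. In this proof, $e_1,\dots,e_q$ denote the unit vectors of $\mathbb R^q$.

**Claim.** $P^*-o^*$ contains every matrix whose rows sum to zero and whose entries are at most $s/(2dq^2)$ in absolute value.

*Proof of claim.* Let $t=\min\{s,L\}\ge s/q$, and fix two values $v<w$. Match $t$ elements of $D_v$ with $t$ elements of $D_w$, and merge each matched pair. This leaves $d-t\ge\omega$ elements. Take a solution of (1) over these elements and permute them uniformly at random. If variable $j$ receives a merged pair, give it the member in $D_v$ with probability $1/2+\theta_j$, and the other member otherwise, where $|\theta_j|\le1/2$.

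Row $j$ of the expected assignment matrix is

$$o^{vw}+\frac{\theta_j\,t}{d-t}(e_v-e_w),$$

where $o^{vw}$ depends only on $v$ and $w$. By symmetry, the average of $o^{vw}$ over all pairs $v<w$ is $(1/q,\dots,1/q)$. Averaging over the pairs, we see that $P^*-o^*$ contains every matrix whose rows have the form $\sum_{v<w}\beta_{jvw}(e_v-e_w)$ with $|\beta_{jvw}|\le s/(dq^3)$. The claim follows, because a vector $u$ with zero sum equals $\sum_{v<w}\frac{u_v-u_w}{q}(e_v-e_w)$. ◇

Let $B=q\lceil3/\varepsilon\rceil\le4q/\varepsilon$, so that (8) holds. Each $D_v$ is a union of $B/q$ blocks. Given $z\in Q^*$, set

$$y_{jb}=\Big(1-\frac1B\Big)\frac qB\,z_{jv}+\frac1{B^2}\quad\text{for }I_b\subseteq D_v.$$

These are probability vectors satisfying (9)–(10). By Proposition 3, some point of $P^*$ differs from $o^*+(1-1/B)(z-o^*)$ by at most $s/(4Bqd)$ in each entry. The rows of the difference sum to zero, so the claim gives

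$$\Big(1-\frac1B\Big)(z-o^*)\in\Big(1+\frac q{2B}\Big)(P^*-o^*).$$

Both $1/B$ and $q/(2B)$ are at most $\varepsilon/6$, and $(1+\varepsilon/6)/(1-\varepsilon/6)\le1+\varepsilon$. □
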